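\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{\bf Exponentially Many Reversals in the Optimal Bailout of a Financial Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how complicated the optimal cash injection into a financial network can be as a function of the budget. We use the one-period model with proportional payments and no bankruptcy costs, in which Li, Lin, Peleato-Inarrea and Pollak minimize the weighted unpaid liabilities by linear programming. Call each decreasing linear piece of the optimal cost a regime. We show that the largest number of regimes is $2^{\Theta(N)}$ for $N$ banks, and $\Theta(n^{k+1})$ for $n$ periphery banks and a fixed number $k\ge1$ of core banks. The exponential bound holds even if all weights are equal, every loan is \$1, no chain contains more than two loans, and every bank has at most three creditors and three borrowers. In such networks the unique optimal allocation can switch exponentially often between rescuing a given bank in full and giving it nothing. It is also NP-hard to decide whether raising the budget within a given range can make a rescued bank default. With two creditors in place of three, there are at most three regimes. Finally, we construct networks, with loans of exponentially different sizes, that keep exponentially many reversals when every loan and every weight is changed arbitrarily by up to $5\%$.
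\end{abstract}

\section{Introduction}

The size of a rescue package is seldom settled when planning begins. A regulator needs to know how the best allocation responds to the budget, and each bank wants to know whether a larger package would still protect it. Li, Lin, Peleato-Inarrea and Pollak~\cite{LLPP} treat the case of a known budget, and prove that under proportional payments the following problem is a linear program.
\begin{enumerate}
\item[]{\bf Problem I:} Given a budget $C$, divide it among the nodes so that the weighted total of unpaid debts is as small as possible.
\end{enumerate}
Our subject is the dependence of the solution on $C$.
\begin{enumerate}
\item[]{\bf Problem I-parametric:} Follow an optimal allocation for Problem~I as $C$ increases.
\end{enumerate}

Section~3.2 of~\cite{LLPP} describes a procedure of this kind, based on Demange's threat index~\cite{De}. It feeds cash to one node until some node becomes solvent, and then chooses a new target. Since each iteration rescues a node, it stops within $N$ iterations on a network of $N$ nodes. The procedure never takes cash back, and it is known that it can miss the optimum~\cite{KKZ}. The natural repair is to let cash move between nodes as the budget grows. One might hope that the repaired procedure still needs about $N$ iterations, or at least polynomially many.

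We show that no such improvement is possible. The optimal cost is piecewise linear in $C$, and we call its decreasing pieces \emph{regimes}. With $n$ periphery nodes and a fixed number $k\ge1$ of core nodes, the worst-case number of regimes is $\Theta(n^{k+1})$. In terms of $N$ alone it is $2^{\Theta(N)}$. In our examples the optimal allocation is unique on the relevant range of budgets. Hence every procedure that maintains an optimal allocation, and moves it along one line segment per iteration, needs exponentially many iterations.

Such examples would matter less if they required large numbers or finely tuned data. Our main results remove each of these features, in two separate families of networks.

In the first family all weights are equal, all loans are \$1, chains have at most two loans, and each node has at most three creditors and three borrowers. We prove that these networks can simulate any linear program over the unit cube with integer data, with one chosen variable controlled by the budget. It follows that a single bank can be rescued and then abandoned $2^{\Omega(N)}$ times. It also follows that deciding whether a rescued bank fails at some larger budget in a given range is NP-hard, although each single budget is handled by one linear program. The number three is a sharp threshold: with at most two creditors per node, such networks have at most three regimes.

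In the second family the loans have exponentially different sizes, but no precision is needed. The exponential number of reversals survives arbitrary changes of up to $5\%$ in all loans and weights.

\subsection{Related Literature}

The clearing model is due to Eisenberg and Noe~\cite{EN}. Demange~\cite{De} observed that optimal injections need not be monotone in the budget. Kanellopoulos, Kyropoulou and Zhou~\cite{KKZ} give a five-bank example in which one bank loses its injection and the threat-index procedure obtains only $3/4$ of the optimal gain. These are the closest results we know. They exhibit one withdrawal of cash and do not bound the number of regimes. The breakpoints of a different curve, the worst-case loss as a function of the shock size, are studied in~\cite{CDP}. The NP-hardness results for bailouts in~\cite{LLPP,KKZ,EW,JP,PK} rely on bankruptcy costs, indivisible payments or injections, equilibrium selection, or an objective that counts banks. None of these is present here.

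General parametric linear programs can have exponentially many breakpoints~\cite{Mu}. The same holds for minimum-cost flows~\cite{Za}, and Disser and Skutella~\cite{DS} turn such flow examples into NP-hardness results. The flow examples need large numbers, because with integer capacities all breakpoints occur at integer flow values. Our results show that proportional payments remove this need.

Several of our tools have precedents. R\"orig, Witte and Ziegler~\cite{RWZ} construct zonotopes with large planar sections. Our sawtooth program uses the same nested zigzags and gives the same exponent, and we claim no new bound for zonotopes. Pr\r{u}\v{s}a and Werner~\cite{PW1,PW2} reduce general linear programs to several standard LP relaxations, and Steps~1 and~2 in the proof of Theorem~\ref{thm:universal} follow their approach. Bach, Black, Huiberts and Kafer~\cite{BBHK} note that the Klee--Minty cube survives relative perturbations of constant size, which is the analogue of Theorem~\ref{thm:robust} for the simplex method. The additional difficulty in Problem~I is that every allocation within the budget is allowed. The constraints, the parameter and, when weights are equal, the objective must all be expressed through who owes whom.

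\subsection{Outline of the Paper}

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:cp} proves matching bounds for core-periphery networks and develops two lemmas that are used again later. Section~\ref{sec:unit} treats networks with one-dollar loans. Section~\ref{sec:robust} constructs the example that withstands perturbations.

\section{Model and Notation}\label{sec:model}

\begin{table}[ht]
\caption{Notation.}\label{tb:notation}
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textsc{symbol} & \textsc{meaning}\\ \hline
$L_{ij}\ge0$ & debt of node $i$ to node $j$, with $L_{ii}=0$\\ \hline
$\bar p_i=\sum_jL_{ij}$ & total debt of node $i$\\ \hline
$\Pi_{ij}$ & $L_{ij}/\bar p_i$, or $0$ if $\bar p_i=0$\\ \hline
$e_i\ge0$, $c_i\ge0$ & external assets of node $i$, and cash injected into it\\ \hline
$w_i>0$ & weight of one unpaid dollar at node $i$\\ \hline
$\clip(y)$ & $\min\{1,\max\{0,y\}\}$\\ \hline
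\end{tabular}
\end{center}
\end{table}

The notation is listed in Table~\ref{tb:notation}. Inequalities and minima of vectors are taken by components. If $L_{ij}>0$, then $i$ is a \emph{borrower} of $j$ and $j$ is a \emph{creditor} of $i$. A \emph{sink} has no creditors. A \emph{periphery node} has creditors but no borrowers, and a \emph{core node} has both.

For an allocation $c$, the clearing vector $p(c)$ is the greatest solution of $p=\min\{\bar p,\Pi^Tp+e+c\}$. The \emph{recovery rate} of a node with debts is $p_i/\bar p_i$, and the node \emph{defaults} if this rate is below one. Put $F(c)=w^Tp(c)$. An allocation is \emph{optimal} for the budget $C$ if it maximizes $F$ subject to $c\ge0$ and $\one^Tc\le C$. By Lemma~1 and Theorem~1 of~\cite{LLPP}, $F(c)$ is the maximum of $w^Tp$ subject to $0\le p\le\bar p$ and $p\le\Pi^Tp+e+c$, and the optimal cost is
\begin{align}
W(C)=\;&\min_{p,c}\ w^T(\bar p-p)\label{eq:LP}\\
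&\text{subject to}\quad \one^Tc\le C,\quad c\ge0,\quad 0\le p\le\bar p,\quad p\le\Pi^Tp+e+c.\nonumber
\end{align}
Thus $F$ is concave, and $W$ is convex, nonincreasing and piecewise linear. A \emph{regime} is a maximal interval of positive length on which $W$ is affine with negative slope. We obtain lower bounds on the number of regimes from the following observation.

\begin{lemma}\label{lem:count}
Assume that for every budget in an interval $I$ the optimal allocation is unique and spends the whole budget. Assume also that some affine function of this allocation takes the values $0,1,0,1,\dots$ at $r+1$ increasing budgets in $I$. Then there are at least $r$ regimes, and the optimal allocation cannot be traced over $I$ with fewer than $r$ line segments.
\end{lemma}

\begin{proof}
The function $W$ is strictly decreasing on $I$, since otherwise some optimal allocation would leave money unspent. If $W$ is affine on $[C',C'']\subseteq I$, then by concavity of $F$ the linear interpolation of the two optimal allocations is optimal. By uniqueness, the allocation is therefore affine on the part of each regime that lies in $I$. An affine function is monotone along a segment, and the given function needs at least $r$ monotone pieces.
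\end{proof}

We also use the following proximity bound~\cite[Theorem~10.5, with zero objective]{Sc}.

\begin{lemma}\label{lem:prox}
Let $G$ be a matrix with $n$ columns, and let $\beta$ bound the absolute entries of the inverses of its nonsingular square submatrices. If $Gx\le b'$ and the system $Gx'\le b$ is solvable, then it has a solution with $\|x-x'\|_\infty\le n\beta\|b-b'\|_\infty$.
\end{lemma}

\subsection{Example: A Five-Node Network}

Let $e=0$ and $w=\one$. Node $A$ owes \$1 to $K$. Node $B$ owes \$1 to $K$, \$2 to $T$ and \$1 to a sink $Z$. Nodes $K$ and $T$ owe \$1 and \$2 to $Z$, respectively.

For $C=1$ the whole budget goes to $A$, the only node at which a dollar produces two dollars of payments. For $C=4$ the total payment is at most $4+1+2$. Equality requires $A$ and $B$ to pay out all the cash and $T$ to pay in full, so the whole budget goes to $B$. For $C=5$ all debts are paid. Thus $A$ pays in full, then pays nothing, then pays in full again.

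\section{Tight Bounds for Core-Periphery Networks}\label{sec:cp}

\subsection{The Slopes of the Optimal Cost}

Assign a variable $\nu_i$ to each core node, and put $\nu_i=0$ at the sinks. Since no loan is owed to a periphery node, this determines $\Pi\nu$. Consider the equations
\begin{equation}\label{eq:list}
\begin{aligned}
&\nu_i=0,\qquad \nu_i=\lambda,\qquad \nu_i=w_i+(\Pi\nu)_i &&\text{for core nodes } i,\\
&\lambda=w_j+(\Pi\nu)_j &&\text{for periphery nodes } j.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:dual}
If a regime has slope $-\lambda$, then there are core values $0\le\nu_i\le\min\{\lambda,w_i+(\Pi\nu)_i\}$ such that $(\lambda,\nu)$ is the only solution of those equations in~\eqref{eq:list} that it satisfies.
\end{lemma}

\begin{proof}
Delete the variables and constraints of the sinks from~\eqref{eq:LP}. The constraint $p\ge0$ can also be dropped, because replacing $p$ by its positive part preserves the other constraints and does not raise the cost. With $u=\bar p-p$ and $q=(I-\Pi^T)\bar p-e$, the program minimizes $w^Tu$ subject to $(I-\Pi^T)u+c\ge q$, $\one^Tc\le C$ and $u,c\ge0$. By duality,
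\[
W(C)=\max\{q^T\nu-\lambda C:\ 0\le\nu\le\lambda\one,\ \ \nu\le w+\Pi\nu\},
\]
where $\nu$ now also has periphery coordinates. The feasible polyhedron contains no line and does not depend on $C$. Hence the given $\lambda>0$ belongs to one of its vertices $(\lambda,\nu)$.

Suppose that a nonzero direction $(\lambda',\nu')$, in $\lambda$ and the core coordinates, preserves all equations of~\eqref{eq:list} that hold at this vertex. For a periphery node $j$, set $\nu'_j=\lambda'$ if $\nu_j=\lambda$, set $\nu'_j=(\Pi\nu')_j$ if $\nu_j=w_j+(\Pi\nu)_j$, and set $\nu'_j=0$ otherwise. When the first two rules both apply, they agree by~\eqref{eq:list}. When $\nu_j=0$, neither applies. The extended direction preserves every tight constraint, which is impossible at a vertex.
\end{proof}

\begin{thm}\label{thm:upper}
A network with $n$ periphery nodes and $k\ge1$ core nodes has at most
\[
\min\left\{\binom{n+3k}{k+1},\ 2^n5^k\right\}
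\]
regimes. If $w=\one$, it has at most $1+3k\binom{n+3k-1}{k}$ regimes.
\end{thm}

\begin{proof}
Different regimes have different slopes. By Lemma~\ref{lem:dual}, each slope is determined by $k+1$ independent equations among the $n+3k$ in~\eqref{eq:list}. It is also determined by the set of all equations that hold. This set has two possibilities at a periphery node and five at a core node, since $\nu_i=0$ excludes the other two equations. If $w=\one$, the point $(\lambda,\nu)=(1,0)$ satisfies all periphery equations. Every slope other than $-1$ therefore needs one of the $3k$ core equations.
\end{proof}

\subsection{A Sawtooth Linear Program}

Fix integers $m,\ell\ge2$ and let $\varepsilon=1/(8m^2)$. For $t\in[0,1]$, consider the following program in the vectors $z_1,\dots,z_\ell\in[0,1]^m$:
\begin{align}
&\min\ \cost(z)=\sum_{i=1}^\ell\varepsilon^{i-1}\sum_{j=1}^m j\,z_{ij}\label{eq:saw}\\
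&\text{subject to}\nonumber\\
&\sum_jz_{1j}=mt,\label{eq:saw1}\\
&\sum_jz_{i+1,j}=m\sum_j(-1)^{j+1}z_{ij},\quad\text{for } i=1,\dots,\ell-1.\label{eq:saw2}
\end{align}
For $\tau\in[0,1]$, define $\xi(\tau)\in[0,1]^m$ by $\xi_j(\tau)=\clip(m\tau-j+1)$, and let $S(\tau)=\sum_j(-1)^{j+1}\xi_j(\tau)$. The continuous function $S$ maps each interval $[(j-1)/m,j/m]$ affinely onto $[0,1]$, and $S(0)=0$. Its $\ell$-th iterate therefore satisfies
\begin{equation}\label{eq:parity}
S^\ell(a/m^\ell)=a\bmod2,\quad\text{for } a=0,1,\dots,m^\ell.
\end{equation}
The vectors $z_i^*(t)=\xi(S^{i-1}(t))$ are feasible, and $S^\ell(t)$ is a linear function of $z^*_\ell(t)$.

\begin{lemma}\label{lem:saw}
Every feasible $z$ satisfies
\[
\cost(z)-\cost(z^*(t))\ge\frac14\sum_{i=1}^\ell\varepsilon^{i-1}\|z_i-z_i^*(t)\|_1 .
\]
In particular, $z^*(t)$ is the unique solution of \eqref{eq:saw}--\eqref{eq:saw2}.
\end{lemma}

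\begin{proof}
Let $\gamma(y)=\sum_jjy_j$, $\tau_i=\one^Tz_i/m$, $D_i=\|z_i-z_i^*\|_1$ and $D_0=0$. The constraints give $|\tau_i-S^{i-1}(t)|\le D_{i-1}$. The coordinates of $\xi(\tau)$ are nondecreasing and sum to $m\tau$, so
\[
\|\xi(\tau_i)-z_i^*\|_1\le mD_{i-1}.
\]
Put $y=z_i-\xi(\tau_i)$, and choose $j_0$ such that $\xi_j(\tau_i)=1$ for $j<j_0$ and $\xi_j(\tau_i)=0$ for $j>j_0$. Then $y_j\le0$ for $j<j_0$, $y_j\ge0$ for $j>j_0$, and $\one^Ty=0$. Hence
\[
\gamma(y)=\sum_j(j-j_0)y_j\ge\sum_{j\ne j_0}|y_j|\ge\tfrac12\|y\|_1\ge\tfrac12(D_i-mD_{i-1}).
\]
Also $\gamma(\xi(\tau_i)-z_i^*)\ge-m^2D_{i-1}$. Together these give $\gamma(z_i-z_i^*)\ge\frac12D_i-2m^2D_{i-1}$. Multiply by $\varepsilon^{i-1}$, sum over $i$, and use $2m^2\varepsilon=\frac14$.
\end{proof}

\subsection{Enforcing Equations with Loans}

A \emph{two-tier network} has $e=0$, one sink, and three further kinds of nodes.
\begin{itemize}
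\item \emph{Constraint node} $i$ has weight $1$ and owes $b_i>0$ to the sink.
\item A \emph{relay node} has weight $1$ and owes the sink exactly what it is owed.
\item Periphery node $j=1,\dots,n$ owes $A_{ij}$ to constraint node $i$, a total of $f_j$ to relay nodes, and $s_j$ to the sink.
\end{itemize}
The vector of periphery debts is $d=A^T\one+f+s>0$. Define
\begin{equation}\label{eq:g}
g_j=\left(w_j-\tfrac32\right)d_j+f_j+\tfrac12(A^T\one)_j .
\end{equation}
If $w=\one$, then $g=(f-s)/2$. For a budget $C$ and $x\in[0,1]^n$, let
\[
\eta(x)=\|Ax-b\|_1+|d^Tx-C|,\qquad Q(C)=\{x\in[0,1]^n:\eta(x)=0\}.
\]

\begin{lemma}\label{lem:embed}
Assume that
\begin{equation}\label{eq:star}
\text{for every } x\in[0,1]^n \text{ there is } x'\in Q(C) \text{ with } g^T(x-x')\le\eta(x)/3.
\end{equation}
Then the optimal allocations for the budget $C$ are exactly those that give $d_jx_j$ to each periphery node $j$ and nothing to the other nodes, where $x$ maximizes $g^Tx$ over $Q(C)$.
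\end{lemma}

\begin{proof}
Take any allocation $c$ within the budget. The periphery recovery rates are $x_j=\min\{1,c_j/d_j\}$, and the other nodes receive at most $\rho=C-d^Tx\ge0$ in cash. Each of those dollars adds at most one to $F$. Using $\min\{b,y\}=(b+y-|y-b|)/2$ and~\eqref{eq:g}, we get
\begin{align}
F(c)&\le\sum_jw_jd_jx_j+f^Tx+\sum_i\min\{b_i,(Ax)_i\}+\rho\label{eq:F1}\\
&=\tfrac32C+\tfrac12\one^Tb+g^Tx-\tfrac12\eta(x),\label{eq:F2}
\end{align}
with equality when $\rho=0$. Let $g^*$ be the maximum of $g^Tx$ over $Q(C)$. By~\eqref{eq:star},
\[
F(c)\le\tfrac32C+\tfrac12\one^Tb+g^*-\left(\tfrac12-\tfrac13\right)\eta(x).
\]
The allocations in the statement attain $\frac32C+\frac12\one^Tb+g^*$. Any allocation attaining this value has $\eta(x)=0$ and $g^Tx=g^*$. In particular $d^Tx=C$, so it has the stated form.
\end{proof}

\subsection{Matching Lower Bounds}

\begin{thm}\label{thm:cp}
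For all integers $m,\ell\ge2$, there are acyclic networks with $e=0$, one sink, $m\ell$ periphery nodes and at least $m^\ell$ regimes, of each of the following kinds:
\begin{enumerate}
\item[(a)] with $\ell-1$ core nodes and suitable weights;
\item[(b)] with $\ell$ core nodes and $w=\one$;
\item[(c)] with $3\ell-1$ core nodes and suitable weights, where each periphery node owes money to a single core node and no core node has more than $\lceil m/2\rceil$ periphery borrowers.
\end{enumerate}
\end{thm}

\begin{proof}
Write~\eqref{eq:saw2} as $Hz=0$, and index the $n=m\ell$ variables by a single index $j$. The matrix $H$ has $\ell-1$ independent rows and no zero column, so some vector in its row space has no zero entry. Put $x_j=z_j$ where this vector is positive, and $x_j=1-z_j$ where it is negative. In the variables $x$, the row space contains a vector $v>0$, and hence has a basis of positive vectors. Thus~\eqref{eq:saw2} is equivalent to a system $Ax=b$ with $\ell-1$ rows and positive entries. The system has a nonzero solution in $[0,1]^n$, so $b>0$.

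Equation~\eqref{eq:saw1} takes the form $a^Tx=t+\text{const}$. Let $d=a+Kv$, with $K$ so large that $d>A^T\one$. Since $v^Tx$ is constant when $Ax=b$, there is a constant $C_0$ such that $Q(C_0+t)$ is the feasible set of the sawtooth program for every $t\in[0,1]$.

Choose $g^0$ such that $(g^0)^Tx=\text{const}-\cost(z)$, and let $g=\delta g^0$. By Lemma~\ref{lem:prox}, the distance from $x\in[0,1]^n$ to $Q(C_0+t)$ is at most a constant times $\eta(x)$, where the constant does not depend on $t$. Hence~\eqref{eq:star} holds for all $t\in[0,1]$ once $\delta>0$ is small enough. It remains to realize $d$ and $g$ by a network.

For (a), use no relay node, let $s=d-A^T\one$, and take
\[
w_j=\frac32-\frac{(A^T\one)_j}{2d_j}+\frac{\delta g^0_j}{d_j},
\]
which exceeds $1$ for small $\delta$. For (b), use one relay node and take
\[
f=\tfrac12(d-A^T\one)+\delta g^0,\qquad s=\tfrac12(d-A^T\one)-\delta g^0,
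\]
which are positive for small $\delta$. In both cases Lemmas~\ref{lem:saw} and~\ref{lem:embed} show that the optimal allocation at $C_0+t$ is unique and spends the budget, and that $z^*(t)$ is an affine function of it. Now~\eqref{eq:parity} and Lemma~\ref{lem:count} give $m^\ell$ regimes.

For (c), start from the network in (a). The loans of the node that represents $z_{ij}$ depend only on $i$ and on the parity of $j$. The periphery therefore splits into $2\ell$ groups whose members have identical loans. For each group, add a dealer node that takes over the debts of all members, and let each member owe its total debt to the dealer instead. Give the dealers weight $1/8$ and lower the periphery weights by $1/8$.

If only periphery nodes receive cash, $F$ is unchanged. A dollar given to any other node adds at most $9/8$ to $F$. Thus~\eqref{eq:F1} holds for the new network, with the old periphery weights and with $9\rho/8$ in place of $\rho$. Consequently~\eqref{eq:F2} is an upper bound with $\frac38\eta(x)$ in place of $\frac12\eta(x)$. Since $\frac38>\frac13$, the conclusion of Lemma~\ref{lem:embed} still holds, and we finish as before.
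\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:cp}(a), the largest number $R(n,k)$ of regimes with at most $n$ periphery nodes and $k$ core nodes satisfies
\[
\left\lfloor\frac n{k+1}\right\rfloor^{k+1}\le R(n,k)\le\left(\frac{11\,n}{k+1}\right)^{k+1},\quad\text{for } k\ge1 \text{ and } n\ge2(k+1).
\]
With equal weights and fixed $k\ge2$, part (b) gives the order $\Theta(n^k)$. Taking $m=4$ in part (a) shows that the maximum over networks with $N=5\ell$ nodes lies between $4^{N/5}$ and $5^N$.

\subsection{Example: A Network with a Small Core}

The model of the US banking system in~\cite{LLPP} has 15 core nodes, each with 70 periphery nodes that owe money only to it. Part (c) with $\ell=5$ and $m=140$ fits within these sizes. It has 14 core nodes, one sink, and at most 70 such periphery nodes per core node. It has at least $140^5>5\times10^{10}$ regimes. Its loans and weights are specially chosen, so this is a worst-case statement and does not concern the random instances simulated in~\cite{LLPP}.

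\section{Networks with One-Dollar Loans}\label{sec:unit}

A \emph{unit network} has $e=0$, $w=\one$, $L_{ij}\in\{0,1\}$, and no directed walk of three loans. We call it \emph{cubic} if every node has at most three creditors and at most three borrowers. Such a network is specified by its graph alone.

\subsection{Cubic Unit Networks Simulate Parametric LPs}

\begin{thm}\label{thm:universal}
Assume that $H\zeta=h$ is a system with integer data in $r\ge2$ variables. Let $\kappa$ be the number of nonzero entries of $(H,h)$, and let $E\ge1$ be the least integer such that the absolute entries in each row of $(H,h)$ sum to at most $2^E$. Put
\[
P(t)=\{\zeta\in[0,1]^r:\ H\zeta=h,\ \zeta_1=t\}.
\]
In polynomial time one can construct a cubic unit network with $O(r+\kappa E)$ nodes, $r$ marked periphery nodes, and an integer $C_0$ with the following property. Whenever $P(t)\ne\varnothing$, the optimal allocations for the budget $C_0+2t$ spend the whole budget. Moreover, reading off the recovery rates of the marked nodes is a bijection from these allocations to the maximizers of $\zeta_2$ over $P(t)$.
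\end{thm}

\begin{proof}
All variables below range over $[0,1]$. Call an equation \emph{elementary} if it says that a sum of one, two or three variables equals $1$.

\emph{Step 1: elementary equations.} The relation $u+v=y$ is expressed by $y+\bar y=1$ and $u+v+\bar y=1$, with a new variable $\bar y$. Equality of two variables and the constants $0$ and $1$ are expressed in the same way, and $u+u=y$ expresses halving.

Write each row of $H\zeta=h$ as an equality between two nonnegative integer combinations of $1,\zeta_1,\dots,\zeta_r$. Divide by $2^E$ and expand the coefficients in binary. Each side can then be built by halvings and additions, and all intermediate values lie in $[0,1]$ when $\zeta\in[0,1]^r$. This gives an equivalent system of $O(\kappa E)$ elementary equations, whose new variables are determined by $\zeta$.

\emph{Step 2: bounded degree.} Replace each variable $u$ that has $a\ge0$ occurrences by copies $u^0,\dots,u^{2a+3}$, linked by the equations $u^i+u^{i+1}=1$. Use $u^2,u^4,\dots,u^{2a}$ for the occurrences. We call the result the \emph{base system} and denote its number of variables by $n_1$. The variables in each equation are distinct, each variable lies in one to three equations, and each $u^0$ lies in exactly one. Mark $\zeta_1^0,\dots,\zeta_r^0$, and write
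\[
\tau=\zeta_1^0,\qquad v_0=\zeta_2^1,\qquad \hat v_0=\zeta_2^3 .
\]
In an exact solution, $\tau=\zeta_1$ and $v_0=\hat v_0=1-\zeta_2$.

\emph{Step 3: a small objective.} Let $M=2n_1+4$. For $a=1,\dots,M$, add three variables and the equations
\begin{equation}\label{eq:chain}
y_a+y'_a+v_{a-1}=1,\qquad y_a+v_a=1,\qquad y'_a+v_a=1.
\end{equation}
Add a second chain of the same form, with variables $\hat y_a,\hat y'_a,\hat v_a$, starting from $\hat v_0$. An exact solution of the base system extends uniquely to the chains, with $y_M=1-\hat v_M=2^{-M}\zeta_2$. Write the whole system as $Ax=\one$, and let $B$ be its number of equations.

\emph{Step 4: the network.} Form the two-tier network with this matrix $A$, with $b=\one$ and with $w=\one$. The nodes $\tau$ and $y_M$ each owe one further dollar to a relay node of their own. The nodes $\tau$ and $\hat v_M$ each owe one further dollar to the sink. Since $\tau$ lies in one equation, and $y_M$ and $\hat v_M$ lie in two each, no node has more than three creditors. Splitting the sink into one sink per incoming loan changes no payment and makes the network cubic. We have
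\begin{equation}\label{eq:gd}
g^Tx=\tfrac12(y_M-\hat v_M),\qquad d^Tx=\one^TAx+2\tau+y_M+\hat v_M .
\end{equation}
Let $C_0=B+1$ and $C=C_0+2t$. When $Ax=\one$, these formulas give $g^Tx=2^{-M}\zeta_2-\frac12$ and $d^Tx=C_0+2\zeta_1$. So the marked coordinates identify $Q(C)$ with $P(t)$, and maximizing $g^Tx$ means maximizing $\zeta_2$. By Lemma~\ref{lem:embed}, it remains to verify~\eqref{eq:star}.

\emph{Step 5: violations do not pay.} Take any $x$ in the unit cube, and let $\eta=\eta(x)$ and $\eta_0=\|Ax-\one\|_1$. If the left sides in~\eqref{eq:chain} equal $1+r_1$, $1+r_2$ and $1+r_3$, then
\[
1-v_a=\frac{1-v_{a-1}}2+\frac{r_1-r_2-r_3}2,\qquad
y_a=\frac{1-v_{a-1}}2+\frac{r_1+r_2-r_3}2 .
\]
Applying this along both chains gives
\[
y_M=2^{-M}(1-v_0)+\alpha,\qquad \hat v_M=1-2^{-M}(1-\hat v_0)+\hat\alpha,\qquad |\alpha|+|\hat\alpha|\le\eta_0/2 .
\]
The two equations linking $v_0$ and $\hat v_0$ give $|v_0-\hat v_0|\le\eta_0$. Hence $|y_M+\hat v_M-1|\le\eta_0$. By~\eqref{eq:gd},
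\[
2|\tau-t|\le|d^Tx-C|+2\eta_0\le2\eta .
\]

Thus $x$ satisfies each base equation, and the equation $\tau=t$, with error at most $\eta$. Write these equations and the bounds on the base variables as a system of inequalities. It is solvable because $P(t)\ne\varnothing$. Each row has at most three nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, Lemma~\ref{lem:prox} applies with $\beta=3^{n_1/2}$. It gives an exact solution within $n_13^{n_1/2}\eta\le4^{n_1}\eta$ of $x$ in every base coordinate. Extend this solution along the chains to a point $x'\in Q(C)$. Since
\[
g^Tx=2^{-M}\left(1-\frac{v_0+\hat v_0}2\right)-\frac12+\frac{\alpha-\hat\alpha}2,
\]
and the same formula holds for $x'$ without the last term, we obtain
\[
g^T(x-x')\le2^{-M}4^{n_1}\eta+\frac\eta4=\frac{5\eta}{16}\le\frac\eta3 .\qedhere
\]
\end{proof}

For a fixed $t$, Theorem~\ref{thm:universal} is a converse to Theorem~1 of~\cite{LLPP}: solving Problem~I exactly on cubic unit networks solves general linear programs over the unit cube. We now let $t$ vary.

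\subsection{One Bank Can Be Rescued Exponentially Many Times}

\begin{thm}\label{thm:exp}
For every $\ell\ge2$ there are a cubic unit network with $O(\ell)$ nodes, a periphery node $J$ and an integer $C_0$ with the following properties. The optimal allocation is unique for every budget in $[C_0,C_0+2]$. At the budget $C_0+2a/2^\ell$, where $a=0,1,\dots,2^\ell$, node $J$ pays in full if $a$ is odd, and receives and pays nothing if $a$ is even. In particular, the network has at least $2^\ell$ regimes.
\end{thm}

\begin{proof}
Take the constraints \eqref{eq:saw1}--\eqref{eq:saw2} with $m=2$, so that $\varepsilon=1/32$, and treat $t$ as the variable $\zeta_1$. Add variables in $[0,1]$ and the equations
\begin{equation}\label{eq:horner}
32u_i=z_{i1}+2z_{i2}+u_{i+1}\quad\text{for } i=1,\dots,\ell,\qquad \zeta_2+u_1=1 .
\end{equation}
For any $z$ and any $u_{\ell+1}\in[0,1]$, these equations have a unique solution. It lies in the unit cube and satisfies
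\begin{equation}\label{eq:obj}
\zeta_2=1-\varepsilon\left(\cost(z)+\varepsilon^{\ell-1}u_{\ell+1}\right).
\end{equation}
Finally add $u_{\ell+1}=0$ and a variable $o=z_{\ell1}-z_{\ell2}$. By Lemma~\ref{lem:saw}, the maximizer of $\zeta_2$ is unique and has $o=S^\ell(t)$. The system has $O(\ell)$ variables and nonzero entries, and $E\le6$. Apply Theorem~\ref{thm:universal}, and let $J$ be the marked node of $o$. The claims follow from~\eqref{eq:parity} and Lemma~\ref{lem:count}.
\end{proof}

\subsection{Predicting a Default is NP-Hard}

Theorem~\ref{thm:exp} rules out tracing the optimal allocation efficiently. The next result shows that one cannot expect a shortcut even for a single bank.

\begin{thm}\label{thm:np}
Given a cubic unit network, a node $J$ and an integer $C_0$, it is NP-hard to decide whether $J$ defaults under an optimal allocation for some budget in $[C_0,C_0+2]$. This holds even if the optimal allocation is unique throughout the interval and $J$ is solvent at $C_0$. Under the uniqueness assumption, computing the probability that $J$ defaults when the budget is uniform on the interval is \#P-hard.
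\end{thm}

\begin{proof}
Take a 3-CNF formula in variables $X_1,\dots,X_\ell$, with $\ell\ge2$. Use \eqref{eq:saw1}--\eqref{eq:saw2} with $m=2$, together with~\eqref{eq:horner}. Give the literal $X_i$ the value $z_{i2}$, and give its negation the value $1-z_{i1}$. Let $\varphi(z)\in[0,1]$ be the minimum, over the clauses, of the average of the three literal values.

Add a variable $o$ and impose $o\le\varphi(z)$, using one equation with a slack variable in $[0,1]$ for each clause. Add also $o+\bar o=1$ and $32u_{\ell+1}=\bar o$. By~\eqref{eq:obj}, maximizing $\zeta_2$ amounts to taking $o=\varphi(z)$ and minimizing $\cost(z)-\varepsilon^\ell\varphi(z)$. We have $|\varphi(z)-\varphi(z^*)|\le\|z-z^*\|_1$, whereas Lemma~\ref{lem:saw} gives
\[
\cost(z)-\cost(z^*)\ge8\varepsilon^\ell\|z-z^*\|_1 .
\]
So the maximizer is unique and has $z=z^*(t)$. Apply Theorem~\ref{thm:universal}, and let $J$ be the marked node of $\bar o$. Then $J$ defaults at $C_0+2t$ if and only if $\varphi(z^*(t))>0$.

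At $z^*(t)$, the literal $X_i$ has positive value exactly when $S^{i-1}(t)>\frac12$, and its negation has positive value exactly when $S^{i-1}(t)<\frac12$. Therefore any $t$ at which $J$ defaults yields a satisfying assignment. Conversely, $S$ maps each half of $[0,1]$ affinely onto $[0,1]$. So each of the $2^\ell$ patterns of strict inequalities holds on exactly one of the open intervals $(a/2^\ell,(a+1)/2^\ell)$. The probability of default is thus $2^{-\ell}$ times the number of satisfying assignments, which proves both hardness claims.

For the decision problem we may assume that the all-false assignment does not satisfy the formula. Since $t=0$ encodes that assignment, $J$ is then solvent at $C_0$.
\end{proof}

\subsection{Two Creditors Allow Only Three Regimes}

If chains are limited to one loan and $w=\one$, every useful dollar lowers the cost by one, and there is at most one regime. The bound of three creditors in Theorem~\ref{thm:exp} cannot be lowered either.

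\begin{thm}\label{thm:two}
Assume that every periphery node of a unit network has at most two creditors. Then the slope of each regime is $-1$, $-\frac32$ or $-2$.
\end{thm}

\begin{proof}
Take $(\lambda,\nu)$ from Lemma~\ref{lem:dual}. Core nodes owe money only to sinks, so $0\le\nu_i\le\min\{\lambda,1\}$, and the core equations are $\nu_i=0$, $\nu_i=\lambda$ and $\nu_i=1$. A periphery equation reads $\nu_i+\nu_{i'}=2(\lambda-1)$, where $i$ and $i'$ are the creditors and $i=i'$ if there is only one.

If $\lambda<1$, only the homogeneous equations $\nu_i=0$ and $\nu_i=\lambda$ can hold. They cannot have a unique solution with $\lambda>0$.

If $\lambda>1$, no equation $\nu_i=\lambda$ holds. Suppose that $a=2(\lambda-1)$ is neither $1$ nor $2$. Then the sets $\{0,1\}$ and $\{a,a-1\}$ are disjoint. Let $\psi$ equal $0$ on the first set, $2$ on the second, and $1$ elsewhere. We have $\psi(y)+\psi(a-y)=2$ for every $y$. Hence the direction $\lambda'=1$, $\nu'_i=\psi(\nu_i)$ vanishes at the sinks and preserves every equation that holds. This contradicts Lemma~\ref{lem:dual}.
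\end{proof}

\section{Networks with Perturbed Loans and Weights}\label{sec:robust}

The preceding constructions use exact relations between loans. We now give one that does not. Fix $\ell\ge1$ and let $\sigma_j=100^{-j}$. The network has $e=0$, periphery nodes $P_0,\dots,P_{2\ell}$, core nodes $K_1,\dots,K_{2\ell}$ and $T$, and a sink $Z$. For odd $j$, let $I_j=\{j-1\}$ and $\theta_j=2$. For even $j\ge2$, let $I_j=\{j-2,j-1\}$ and $\theta_j=4$. The loans are as follows.
\begin{itemize}
\item $P_0$ owes $\frac12$ to $T$ and $\frac12$ to $Z$, and $T$ owes $1$ to $Z$.
\item For $j\ge1$, $P_j$ owes $\sigma_j$ to $K_j$, and $K_j$ owes $\theta_j\sigma_j$ to $Z$.
\item For $j\ge1$ and $i\in I_j$, $P_i$ owes $5\sigma_j$ to $K_j$. We call these \emph{side loans}.
\end{itemize}
Funding $P_j$ will be worthwhile only while $K_j$ is short of money. Through the side loans, the larger nodes $P_i$ with $i\in I_j$ control when this happens.

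\begin{thm}\label{thm:robust}
In this network of $N=4\ell+3$ nodes, multiply each loan by its own arbitrary factor in $[0.95,1.05]$, and choose arbitrary weights in $[0.95,1.05]$. Then there are budgets $C_0<C_1<\dots<C_{2^\ell}$ such that the optimal allocation is unique throughout $[C_0,C_{2^\ell}]$. At $C_a$, node $P_{2\ell}$ pays in full if $a$ is odd and pays nothing if $a$ is even. In particular, there are at least $2^{(N-3)/4}$ regimes.
\end{thm}

\begin{proof}
After the perturbation, let $d_j$ be the total debt of $P_j$, let $b_j$ be the debt of $K_j$, and let $A_{ji}$ be the debt of $P_i$ to $K_j$. The side loans of $P_j$ total at most $1.05\cdot0.0505\,\sigma_j$. They therefore make up less than $6\%$ of $d_j$, and $0.95\sigma_j\le d_j\le1.11\sigma_j$.

We first fix $\lambda\in[1.2,1.75]$ and describe the maximizers of $F(c)-\lambda\one^Tc$ over $c\ge0$. A dollar given to a core node or to the sink adds at most $1.05<\lambda$ to $F$, and cash beyond $d_j$ at $P_j$ adds nothing. So a maximizer gives $d_jx_j$ to $P_j$, with $x_j\in[0,1]$, and nothing to the other nodes.

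Let $j\ge1$. If $(Ax)_j<b_j$ and $x_j<1$, a small further injection into $P_j$ raises $F$ at a rate of at least $0.95(1+0.94)>\lambda$. If $(Ax)_j>b_j$ and $x_j>0$, a small withdrawal lowers $F$ at a rate of at most $1.05(1+0.06)<\lambda$. Neither case can occur at a maximizer, so
\begin{equation}\label{eq:gate}
x_j=\clip\left(\frac{b_j-\sum_{i\in I_j}A_{ji}x_i}{A_{jj}}\right),\quad\text{for } j=1,\dots,2\ell.
\end{equation}
These equations do not involve $\lambda$. They determine $x=X(\tau)$ as a continuous function of $\tau=x_0\in[0,1]$.

Node $P_0$ owes between $44\%$ and $53\%$ of its debt to $T$, which passes on all it receives. The rate at which cash at $P_0$ changes $F$ therefore lies between $0.95\cdot1.44>1.2$ and $1.05(1+0.53+0.06)<1.75$. Hence the maximizer has $\tau=0$ when $\lambda=1.75$, and $\tau=1$ when $\lambda=1.2$.

Second, we pass from $\lambda$ to the budget. Since $A_{ji}/A_{jj}<6$, induction in~\eqref{eq:gate} shows that $X_j$ has Lipschitz constant at most $7^j$. The amount spent, $C(\tau)=d^TX(\tau)$, thus has slope at least
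\[
0.95-1.11\sum_{j\ge1}0.07^j>0 .
\]
The function $V(C)=w^T\bar p-W(C)$ is concave, with supergradient $1.75$ at $C(0)$ and supergradient $1.2$ at $C(1)$. At every $C\in[C(0),C(1)]$ it therefore has a supergradient $\lambda\in[1.2,1.75]$. If $c$ is optimal for $C$, then for all $c'\ge0$,
\[
F(c)-\lambda\one^Tc\ \ge\ V(C)-\lambda C\ \ge\ F(c')-\lambda\one^Tc' .
\]
So $c$ is one of the maximizers described above, and taking $c'=c$ shows that $\one^Tc=C$. As $C(\tau)$ is strictly increasing, the optimal allocation at $C(\tau)$ is unique and has periphery recovery rates $X(\tau)$.

Finally, we count the reversals. Let $j\ge2$ be even, and use~\eqref{eq:gate} in three cases.
\begin{itemize}
\item If $x_{j-2}=0$, then $x_{j-1}=1$ because $1.9>1.05$. Hence $x_j=0$ because $4.2<4.75$.
\item If $x_{j-2}=1$, then $x_j=0$, again because $4.2<4.75$.
\item If $x_{j-2}=\frac12$, then $x_{j-1}=0$ because $2.1<2.375$. Hence $x_j=1$ because $3.8-2.625>1.05$.
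\end{itemize}
Suppose that $X_{2i}$ takes the values $0,1,0,\dots$ at $2^i+1$ increasing points, as $X_0$ does. Then $X_{2i+2}$ vanishes at all of them. Between any two consecutive points, $X_{2i}$ takes the value $\frac12$, and there $X_{2i+2}=1$. By induction, $X_{2\ell}$ alternates between $0$ and $1$ at $2^\ell+1$ increasing points $\tau_a$. Take $C_a=C(\tau_a)$ and apply Lemma~\ref{lem:count}.
\end{proof}

\section{Conclusions}

Under proportional payments without bankruptcy costs, the optimal cash injection is easy to compute for one budget, but it can pass through $2^{\Theta(N)}$ regimes as the budget grows. For a fixed core of $k\ge1$ nodes, the worst-case order is $n^{k+1}$. The $N$-iteration count in Section~3.2 of~\cite{LLPP} therefore has no polynomial counterpart for procedures that maintain an optimal allocation along line segments. This supports the choice made there of solving one linear program for the budget at hand. The obstruction is present with one-dollar loans and three creditors per bank, where predicting the fate of one bank over a range of budgets is NP-hard. In a second family it survives $5\%$ errors in all loans and weights.

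Our lower bounds concern exact optimality. Interpolating between the budgets at which $W$ has fallen by multiples of $\varepsilon W(0)$ gives a policy with $\lceil1/\varepsilon\rceil$ segments and error at most $\varepsilon W(0)$. We have not determined the leading constant in $R(n,k)$, or the base of the exponential growth in $N$, which lies between $4^{1/5}$ and $5$.

\end{document}
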